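# Viability of the energy space for SDEs in a Gelfand triple with angle-bounded drift and $H$-valued noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the smallest space of a Gelfand triple $V\subset H\subset V^*$ is itself viable for the autonomous equation
$$dX_t=A(X_t)\,dt+B(X_t)\,dW_t,$$
when $B$ is only a Lipschitz map from $H$ to the Hilbert–Schmidt operators with values in $H$. Suppose that $-A$ is a Lipschitz perturbation of an angle-bounded monotone operator with the usual coercivity and growth. We prove that $X_t\in V$ almost surely at every fixed time $t>0$. When the monotone operator is the derivative of a convex energy, the energy of $X_t$ has moments of all orders. If the noise and the perturbation are also bounded, it has an exponential tail, with constants independent of the energy and of the triple. The results apply to porous media, Stefan and $p$-Laplace equations. They cannot be made uniform in time: even for the heat equation with linear noise, almost every path may lie outside $V$ on a dense set of times.

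## 1. Introduction

### 1.1. State of the art

The variational theory of Pardoux [19] and Krylov and Rozovskii [14] produces solutions that are continuous in $H$ and $p$-integrable in $V$; see Liu and Röckner [17]. It therefore gives $\mathbb P(X_t\in V)=1$ for almost every $t$, but no information at a prescribed time.

This distinction matters for viability. Following Aubin and Da Prato [2], Ciotir, Ionescu and Rotenstein [9] study constraints $K\subset V$, and require that $X_t\in K$ almost surely for *every* $t$. Their noise takes values in $H$. One question thus comes before any tangency condition:

> *Is the largest admissible constraint, $K=V$, viable?*

Lemma 4.1 of [9] asserts the stronger bound $\mathbb E\sup_{t\le T}\|X_t\|_V^2<\infty$. Its proof commutes $B$ with the square root of an approximation of the duality map, which the hypotheses do not allow. Theorem 3.3 below shows that the bound is false, so the question needs a different argument.

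For autonomous linear drifts, semigroup methods and stochastic maximal regularity are available (van Neerven, Veraar and Weis [18]). Without noise, smoothing is due to Brezis [7] for convex gradients and to Baillon and Haddad [3] for linear angle-bounded operators.

For general nonlinear monotone SDEs, the fixed-time results known to us need additional spatial regularity of the noise. Liu [16] proves invariance of subspaces when the noise is controlled in the subspace norm. The closest result is that of Gess [10, Theorem 1.4]. For drifts $-\partial\varphi$ he obtains $\sup_t\mathbb E\varphi(X_t)<\infty$, and even strong solutions, assuming in his condition (A6) that the noise coefficients have finite energy.

With $H$-valued noise, the known $V$-estimates are integrated in time. Gnann, Hoogendijk and Veraar [11] bound higher moments of $\int_0^T\|X_t\|_V^p\,dt$. Bechtel and Veraar [4] raise the time exponent slightly above $2$ for linear symmetric equations, whose coefficients may depend on time.

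A discrete analogue is the last-iterate problem for the stochastic subgradient method. There, a logarithmic loss can be unavoidable in high dimension (Harvey, Liaw, Plan and Randhawa [12]). Recent bounds remove it in one dimension [6], or at a cost depending on the dimension [20].

### 1.2. Contributions

We answer the question affirmatively for angle-bounded drifts (Theorem 3.1). This class contains convex gradients, strongly monotone Lipschitz operators and their sums. We need neither regularity of the noise in $V$ nor the dual positivity and local Lipschitz assumptions of [9].

For gradient drifts we also obtain all moments and, when the noise and the Lipschitz perturbation are bounded, exponential tails (Theorem 3.2). For example, let $dX=-\varphi'(X)\,dt+B\,dW$ and $X_0=x$, with $B$ constant and $\varphi$ convex, under the usual variational hypotheses. Then
$$\mathbb P\Big(\varphi(X_t)>\varphi(w)+\frac{|x-w|^2}{2t}+a\operatorname{Tr}(BB^*)\Big)\le 2e^{-ca}\qquad(w\in V,\ t>0,\ a\ge0),$$
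where $c>0$ is an absolute constant. To our knowledge, even the finiteness of $\varphi(X_t)$ at a prescribed time is new in this generality.

The main step shows that the *law* of $X_t$ is locally Lipschitz in $t>0$ for the Wasserstein distance. We compare copies of the equation that run at different speeds and are driven by the same Wiener process. Time rescaling is a classical source of deterministic smoothing (Bénilan and Crandall [5], Angenent [1]), and couplings of diffusions at different speeds appear in Kuwada [15]. We add a bisection argument, which removes the need for homogeneity or strong monotonicity. The tail bound follows from a John–Nirenberg type iteration, applied to a Moreau envelope whose parameter is the remaining time.

We do not know whether angle-boundedness can be dropped from Theorem 3.1, or whether Theorem 3.2 has an analogue for all angle-bounded drifts.

Section 2 contains the framework and examples. The results are stated in Section 3 and proved in Section 4. The Appendix treats a Navier–Stokes type example.

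## 2. Framework and functional setup

Let $V$ be a separable reflexive Banach space, continuously and densely embedded in a separable Hilbert space $H$ with norm $|\cdot|$. We write $\langle\cdot,\cdot\rangle$ for both the scalar product of $H$ and the duality between $V^*$ and $V$. We put $\|u\|_V=\infty$ for $u\in H\setminus V$. By reflexivity, $\|\cdot\|_V$ is then lower semicontinuous on $H$.

Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, and let $\|\cdot\|_2$ be the norm of $L_2(U,H)$. We consider
$$dX_t=A(X_t)\,dt+B(X_t)\,dW_t,\qquad X_0=x\in H,\qquad A=-M+F, \tag{1}$$
with coefficients that are deterministic and independent of time.

**Hypotheses I.**

- $(A_1)$ (*Monotonicity*) $M:V\to V^*$ is hemicontinuous and monotone.
- $(A_2)$ (*Coercivity and growth*) There are $p>1$ and $c_1,c_2>0$ such that, for all $u\in V$,
$$\langle Mu,u\rangle\ge c_1\|u\|_V^p-c_2(1+|u|^2),\qquad \|Mu\|_{V^*}\le c_2(1+\|u\|_V^{p-1}).$$
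- $(A_3)$ (*Lipschitz terms*) The maps $F:H\to H$ and $B:H\to L_2(U,H)$ satisfy, for some $L\ge0$,
$$|F(u)-F(v)|\le L|u-v|,\qquad \|B(u)-B(v)\|_2^2\le L|u-v|^2 .$$

**Theorem 2.1** (see [17, Theorems 5.1.3 and 4.2.5]). *Under Hypotheses I, equation (1) has a unique solution $X=X^x$ with continuous paths in $H$ and with $X\in L^p(\Omega\times(0,T);V)$ for every $T$. Itô's formula for $|\cdot|^2$ applies, and for $q\ge1$ it gives*
$$\mathbb E\sup_{s\le T}|X_s^x|^{2q}\le C_{q,T}(1+|x|^2)^q,\qquad \mathbb E|X_s^x-X_s^y|^2\le e^{3Ls}|x-y|^2. \tag{2}$$

As usual, pathwise uniqueness gives uniqueness in law and the homogeneous Markov property. By (2) the process is Feller, and hence strong Markov.

Let $\rho_s$ be the law of $X_s$, and let $\mathcal W$ be the quadratic Wasserstein distance on $H$. The Markov property and (2) imply
$$\mathcal W(\rho_{s+r},\rho_{s'+r})\le e^{3Lr/2}\,\mathcal W(\rho_s,\rho_{s'}),\qquad r\ge0. \tag{3}$$

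Each of our positive results uses one of the following conditions.

**Hypotheses II.**

- $(A_4)$ (*Angle-boundedness*, Brezis and Browder [8]) There is $\kappa\ge0$ such that, for all $u,v,w\in V$,
$$\langle Mu-Mw,\,w-v\rangle\le\kappa\,\langle Mu-Mv,\,u-v\rangle .$$
- $(A_5)$ (*Gradient structure*) $M$ is the Gâteaux derivative of a convex function $\varphi:V\to[0,\infty)$.

**Remark 2.1.** Condition $(A_5)$ implies $(A_4)$ with $\kappa=1$. Indeed, the right side minus the left side is then
$$\langle Mu,u-w\rangle+\langle Mw,w-v\rangle+\langle Mv,v-u\rangle,$$
which is nonnegative by convexity.

Next suppose that $\langle Mu-Mv,u-v\rangle\ge a\|u-v\|_V^2$ and $\|Mu-Mv\|_{V^*}\le b\|u-v\|_V$, with $a>0$. The left side of $(A_4)$ is at most
$$-a\|u-w\|_V^2+b\|u-w\|_V\|u-v\|_V\le \frac{b^2}{4a}\|u-v\|_V^2 .$$
So $(A_4)$ holds with $\kappa=b^2/(4a^2)$. The condition is also preserved by sums of monotone operators.

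We recall some standard facts about resolvents; see [7]. For $0<r\le 1/c_2$ the map $I+rM:V\to V^*$ is monotone, hemicontinuous and coercive, hence onto. The part of $M$ in $H$ is therefore maximal monotone. For every $r>0$ set
$$J_r=(I+rM)^{-1}:H\to V,\qquad M_r=\frac{I-J_r}{r}=MJ_r .$$
In the norm of $H$, the map $J_r$ is $1$-Lipschitz, $M_r$ is $1/r$-Lipschitz, and $(r,x)\mapsto J_rx$ is continuous.

Under $(A_5)$, we extend $\varphi$ by $+\infty$ to $H\setminus V$. For $u\in V$, convexity gives $\langle M(u/2),u/2\rangle\le\varphi(u)\le\varphi(0)+\langle Mu,u\rangle$. Hence
$$\|u\|_V^p\le C(1+|u|^2+\varphi(u)),\qquad \varphi(u)\le C(1+\|u\|_V^p). \tag{4}$$
It follows that $\varphi$ is lower semicontinuous on $H$. Its Moreau envelope
$$\varphi_r(x)=\min_{w\in V}\Big(\varphi(w)+\frac{|x-w|^2}{2r}\Big)=\varphi(J_rx)+\frac r2|M_rx|^2$$
is continuous in $(r,x)\in(0,\infty)\times H$ and increases to $\varphi(x)$ as $r\downarrow0$. Comparing the minimizers for two values of $r$ gives $\partial_r\varphi_r(x)=-\frac12|M_rx|^2$. Thus
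$$\int_0^t|M_rx|^2\,dr=2\big(\varphi(x)-\varphi_t(x)\big). \tag{5}$$

### 2.1. Some motivating examples

Let $\mathcal O\subset\mathbb R^d$ be a smooth bounded domain. Let $\beta:\mathbb R\to\mathbb R$ be continuous and nondecreasing with $\beta(0)=0$, and put $\hat\beta(r)=\int_0^r\beta$. In each example, any $F$ and $B$ satisfying $(A_3)$ are allowed. The first three examples satisfy $(A_5)$. Together, the four correspond to the model classes of [9, Section 2.1].

**Example 2.1 (Divergence-type drift).** Let $p\ge2$, $V=W_0^{1,p}(\mathcal O)$, $H=L^2(\mathcal O)$ and $\varphi(u)=\int j(\nabla u)$. Here $j\ge0$ is convex and $C^1$, with $j(r)\ge c|r|^p-C$ and $|\nabla j(r)|\le C(1+|r|^{p-1})$. This includes the $p$-Laplacian.

**Example 2.2 (Semilinear Dirichlet and Neumann problems).** Let $\beta$ have linear growth and let $H=L^2(\mathcal O)$. Take $\varphi(u)=\frac12\int|\nabla u|^2+\int_{\mathcal O}\hat\beta(u)$ on $V=H_0^1(\mathcal O)$, or $\varphi(u)=\frac12\int|\nabla u|^2+\int_{\partial\mathcal O}\hat\beta(u)$ on $V=H^1(\mathcal O)$.

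**Example 2.3 (Porous media and Stefan problems).** Let $p\ge2$, $V=L^p(\mathcal O)$, $H=H^{-1}(\mathcal O)$ and $\varphi(u)=\int\hat\beta(u)$, so that $Mu=-\Delta\beta(u)$. We require $r\beta(r)\ge c|r|^p-C$ and $|\beta(r)|\le C(1+|r|^{p-1})$. The function $\beta$ may be constant on intervals. The noise may be distribution-valued, yet our results make $X_t$ a function at every fixed $t>0$.

**Example 2.4 (Navier–Stokes equation with cutoff).** Let $d\in\{2,3\}$, and let $V$ and $H$ be the closures of the divergence-free test fields in $H_0^1$ and $L^2$. Consider, as an element of $V^*$,
$$A(u)=\nu\Delta u-\chi(\|u\|_V)\,(u\cdot\nabla)u+F_0(u).$$
Here $\nu>0$, the function $\chi$ is Lipschitz with compact support, and $F_0$ is Lipschitz on $H$. Hypotheses I and $(A_4)$ are checked in the Appendix.

## 3. Main viability results

**Definition 3.1.** A Borel set $K\subset H$ is *viable* for (1) if $\mathbb P(X_t^x\in K)=1$ for every $x\in K$ and every $t\ge0$.

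By the Markov property, the same then holds for any initial time and any adapted initial value in $K$, as required in [9, Definition 3.1].

Fix $T>0$. For $x\in H$ and $0<t\le T$, put
$$\mathcal E_t(x)=1+|x|^2+\inf_{w\in V}\Big(\|w\|_V^p+\frac{|x-w|^2}{t}\Big).$$
Then $\mathcal E_t(x)\le 1+|x|^2+\min\{\|x\|_V^p,\ |x|^2/t\}$.

**Theorem 3.1.** *Assume Hypotheses I and $(A_4)$. Then $V$ is viable. More precisely, there is a constant $C$ such that, for all $x\in H$ and $0<t\le T$,*
$$\mathbb E\|X_t^x\|_V^p\le C\,\mathcal E_t(x), \tag{6}$$
$$\mathcal W(\rho_s,\rho_t)\le C\,(t-s)\sqrt{\mathcal E_t(x)/t}\qquad\text{for }t/2\le s\le t. \tag{7}$$

**Theorem 3.2.** *Assume Hypotheses I and $(A_5)$.*

*i) Suppose that $\|B(u)\|_2^2+T|F(u)|^2\le\sigma^2$ on $H$, for some $\sigma>0$. There is $c>0$, depending only on the product $LT$, such that for all $x\in H$, $0<t\le T$ and $a\ge0$,*
$$\mathbb P\big(\varphi(X_t^x)>\varphi_t(x)+a\sigma^2\big)\le2e^{-ca}. \tag{8}$$

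*ii) Suppose that $F=0$ and that $B\ne0$ is constant. Then (8) holds for all $t>0$, with $\sigma=\|B\|_2$ and an absolute constant $c$. Moreover, every invariant probability measure $\pi$ satisfies*
$$\pi\big(\varphi>\inf\varphi+a\|B\|_2^2\big)\le2e^{-ca}.$$

*iii) Without any boundedness assumption on $F$ and $B$, for every $q\ge1$ there is $C_q$ such that*
$$\mathbb E\|X_t^x\|_V^{pq}\le C_q\,\mathcal E_t(x)^q\qquad(x\in H,\ 0<t\le T).$$
*In particular, if $x\in V$, then $X^x\in L^q(\Omega\times(0,T);V)$ for every $q<\infty$.*

The exponential order in (8) is optimal, as one sees from $V=H=\mathbb R$, $\varphi(u)=u^2/2$ and $B=\sigma$. The next result shows that the exceptional null set must depend on $t$, and that $q=\infty$ is impossible in iii).

**Theorem 3.3.** *Let $V=H_0^1(0,\pi)$, $H=L^2(0,\pi)$ and $A=\Delta$. There are a bounded linear map $B:H\to L_2(\ell^2,H)$ and a smooth $x\in V$ such that, almost surely, $\{t\ge0:X_t^x\notin V\}$ is a dense $G_\delta$ subset of $[0,\infty)$.*

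This equation satisfies our Hypotheses I and II, as well as hypotheses $(H_1)$–$(H_7)$ of [9]. The construction uses the familiar mechanism behind unbounded Hilbert-valued Ornstein–Uhlenbeck processes; compare [13].

**Remark 3.1 (Autonomy is needed).** Take the same heat equation with $x=0$ and a scalar Brownian motion. Let $e_n$ be the normalized eigenfunctions, and use the bounded time-dependent coefficient
$$B_s=\sum_{k\ge1}\mathbf 1_{[1-4^{-k},\,1-4^{-k-1})}(s)\,e_{2^k}.$$
The variables $2^k\langle X_1,e_{2^k}\rangle$ are independent centered Gaussians with common variance $\frac12(e^{-1/2}-e^{-2})$. Hence $X_1\notin V$ almost surely.

**Remark 3.2 (Arbitrary convex energies).** Let $\phi:H\to[0,\infty]$ be proper, convex and lower semicontinuous, for instance the total variation. Let $X^\varepsilon$ solve (1) with $V=H$ and $M=\nabla\phi_\varepsilon$, where $F$ and $B$ are as in Theorem 3.2 i). Then every limit in law of $X_t^\varepsilon$ in $H$, as $\varepsilon\to0$, satisfies (8) with $\phi$ in place of $\varphi$.

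Indeed, $c$ does not depend on $\varepsilon$. Also $(\phi_\varepsilon)_t\le\phi_t$, and $\phi_\delta\le\phi_\varepsilon$ for $\delta\ge\varepsilon$. Apply the portmanteau theorem to the open set $\{\phi_\delta>\phi_t(x)+a\sigma^2\}$, and then let $\delta\downarrow0$.

## 4. Proofs of the main results

Theorems 3.1 and 3.2 both rest on the following lemma. The constant $C$ may change from line to line.

**Lemma 4.1.** *Assume Hypotheses I and $(A_4)$. Let $x\in H$ and $0<t\le T$. Put $z=J_tx$, $\xi=Mz=(x-z)/t$, and*
$$g(u)=\langle Mu-\xi,u-z\rangle\ge0,\qquad \Theta=t|\xi|^2+\sup_{s\le2t}\mathbb E\big(\|B(X_s)\|_2^2+t|F(X_s)|^2\big).$$
*There is $C$, depending only on $\kappa$ and $LT$, such that*
$$\sup_{s\le2t}\mathbb E|X_s-z|^2+\mathbb E\int_0^{2t}g(X_s)\,ds\le Ct\Theta, \tag{9}$$
$$\mathcal W(\rho_s,\rho_{s'})\le C|s-s'|\sqrt{\Theta/t}\qquad\text{for }s,s'\in[t/2,2t]. \tag{10}$$
*Moreover, if $\Phi:H\to[0,\infty]$ is lower semicontinuous and $\Phi\le g$ on $V$, then*
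$$\mathbb E\,\Phi(X_t)\le C\Theta. \tag{11}$$

**Proof.**

**Step I: the integrated estimate.** For $s\le2t$ we have
$$\mathbb E\big(\|B(X_s)\|_2^2+t|F(X_s)-\xi|^2\big)\le2\Theta. \tag{12}$$
Let $m(s)=\mathbb E|X_s-z|^2$. For $s\le s'\le2t$, Itô's formula and Young's inequality give
$$\begin{aligned}m(s')-m(s)+2\,\mathbb E\int_s^{s'}g(X_r)\,dr&=\mathbb E\int_s^{s'}\big(2\langle F(X_r)-\xi,X_r-z\rangle+\|B(X_r)\|_2^2\big)dr\\&\le\int_s^{s'}\Big(\frac{m(r)}t+2\Theta\Big)dr.\end{aligned} \tag{13}$$
Since $m(0)=t^2|\xi|^2\le t\Theta$, Gronwall's lemma yields (9).

**Step II: comparison of two speeds.** For $\lambda\in[1,2]$, let $Y^\lambda$ solve
$$dY_s^\lambda=\lambda A(Y_s^\lambda)\,ds+\sqrt\lambda\,B(Y_s^\lambda)\,dW_s,\qquad Y_0^\lambda=x,$$
with the same $W$ for all $\lambda$. The coefficients do not depend on time. By Brownian scaling and uniqueness in law, $Y^\lambda$ therefore has the law of $(X_{\lambda s})_{s\ge0}$.

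Let $\gamma=8L+1/t$. For an interval $\Lambda=[\lambda,\mu]\subset[1,2]$ of length $|\Lambda|$, put $Z=Y^\lambda-Y^\mu$ and
$$Q(\Lambda)=\mathbb E\int_0^{t/4}e^{-\gamma s}\langle MY_s^\lambda-MY_s^\mu,Z_s\rangle\,ds\ge0,$$
$$S(\Lambda)=\mathbb E\int_0^{t/4}e^{-\gamma s}\langle MY_s^\mu-\xi,Z_s\rangle\,ds+|\Lambda|\,t\Theta .$$
Both are finite by $(A_2)$. The drift of $Z$ equals
$$-\lambda(MY^\lambda-MY^\mu)+|\Lambda|(MY^\mu-\xi)+\lambda\big(F(Y^\lambda)-F(Y^\mu)\big)-|\Lambda|\big(F(Y^\mu)-\xi\big).$$
In Itô's formula for $|Z|^2$, the last two terms contribute at most
$$(4L+1/t)|Z|^2+|\Lambda|^2\,t\,|F(Y^\mu)-\xi|^2.$$
Since $\sqrt\mu-\sqrt\lambda\le|\Lambda|/2$, the Itô correction satisfies
$$\|\sqrt\lambda B(Y^\lambda)-\sqrt\mu B(Y^\mu)\|_2^2\le4L|Z|^2+|\Lambda|^2\|B(Y^\mu)\|_2^2 .$$
We apply Itô's formula to $e^{-\gamma s}|Z_s|^2$, and use (12) and $\lambda\ge1$. This gives
$$e^{-\gamma t/4}\,\mathbb E|Z_{t/4}|^2+2Q(\Lambda)\le2|\Lambda|\,S(\Lambda). \tag{14}$$
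In particular, $S(\Lambda)\ge0$ and $Q(\Lambda)\le|\Lambda|S(\Lambda)$.

**Step III: bisection.** Split $\Lambda$ at its midpoint $\nu$ into $\Lambda^-$ and $\Lambda^+$. Apart from the weight $e^{-\gamma s}$, the integrand of $S(\Lambda^-)+S(\Lambda^+)-S(\Lambda)$ is
$$\langle MY^\nu-\xi,Y^\lambda-Y^\nu\rangle+\langle MY^\mu-\xi,Y^\nu-Y^\lambda\rangle=\langle MY^\mu-MY^\nu,Y^\nu-Y^\lambda\rangle .$$
We apply $(A_4)$ with $(u,w,v)=(Y^\mu,Y^\nu,Y^\lambda)$, and then (14), to obtain
$$S(\Lambda^-)+S(\Lambda^+)\le S(\Lambda)+\kappa Q(\Lambda)\le(1+\kappa|\Lambda|)\,S(\Lambda). \tag{15}$$

For the initial interval, $(A_4)$ with $(u,w,v)=(z,Y^2,Y^1)$ gives
$$\langle MY^2-\xi,Y^1-Y^2\rangle\le\kappa\, g(Y^1).$$
As $Y^1=X$, estimate (9) implies $S([1,2])\le Ct\Theta$.

Starting from $[1,2]$, we repeatedly keep the half with the smaller value of $S$. By (15), this produces intervals $\Lambda_n=[\lambda_n,\lambda_n+2^{-n}]$ with
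$$S(\Lambda_n)\le2^{-n}\prod_{k=0}^{n-1}(1+\kappa2^{-k})\;S([1,2])\le e^{2\kappa}\,2^{-n}\,Ct\Theta .$$
Put $s_n=\lambda_nt/4\le t/2$ and $h_n=2^{-n}t/4$. The pair $(Y_{t/4}^{\lambda_n},Y_{t/4}^{\lambda_n+2^{-n}})$ is a coupling of $\rho_{s_n}$ and $\rho_{s_n+h_n}$. Since $\gamma t\le8LT+1$, inequality (14) gives
$$\mathcal W(\rho_{s_n},\rho_{s_n+h_n})\le Ch_n\sqrt{\Theta/t}.$$

By (3), the same bound holds for $\mathcal W(\rho_s,\rho_{s+h_n})$ at every $s\in[t/2,2t]$, with a larger $C$. Given $s<s'$ in this interval, we add $\lfloor(s'-s)/h_n\rfloor$ consecutive such inequalities and let $n\to\infty$. The map $s\mapsto X_s$ is continuous in $L^2(\Omega;H)$, so (10) follows.

**Step IV: the fixed time.** We have $\sqrt{m(s)}=\mathcal W(\rho_s,\delta_z)$. For $0<h\le t$, estimates (9) and (10) therefore give
$$|m(t+h)-m(t)|\le\mathcal W(\rho_t,\rho_{t+h})\big(\sqrt{m(t)}+\sqrt{m(t+h)}\big)\le Ch\Theta .$$
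Inserting this in (13), we obtain
$$\frac1h\,\mathbb E\int_t^{t+h}\Phi(X_s)\,ds\le\frac1h\,\mathbb E\int_t^{t+h}g(X_s)\,ds\le C\Theta .$$
The paths are continuous in $H$ and $\Phi$ is lower semicontinuous. Hence $\Phi(X_t)\le\liminf_{h\downarrow0}\frac1h\int_t^{t+h}\Phi(X_s)\,ds$, and Fatou's lemma proves (11). ∎

**Proof of Theorem 3.1.** We keep the notation of Lemma 4.1 and first show that
$$\|z\|_V^p+t|\xi|^2\le C\,\mathcal E_t(x). \tag{16}$$
Let $z_0=J_10$. Then $J_t((1-t)z_0)=z_0$, so $|z|\le C(1+|x|)$. For $w\in V$,
$$\langle Mz,z-w\rangle=\frac{\langle x-z,z-w\rangle}t\le\frac{|x-w|^2-|x-z|^2}{2t}.$$
By $(A_2)$, it follows that
$$c_1\|z\|_V^p+\frac t2|\xi|^2\le\frac{|x-w|^2}{2t}+c_2(1+|z|^2)+c_2(1+\|z\|_V^{p-1})\|w\|_V .$$
Young's inequality gives (16). By (2) and $(A_3)$ we then have $\Theta\le C\mathcal E_t(x)$, so (10) implies (7).

Next, $(A_2)$ and Young's inequality provide a constant $C'$ such that, for $u\in V$,
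$$g(u)=\langle Mu,u\rangle-\langle Mu,z\rangle-\langle Mz,u-z\rangle\ge\frac{c_1}2\|u\|_V^p-c_2|u|^2-C'(1+\|z\|_V^p).$$
Let $\Phi(u)$ be the positive part of the right side, defined for all $u\in H$. It is lower semicontinuous, and $\Phi\le g$ on $V$. Now (11), (16) and (2) give (6). ∎

We turn to the tail estimate. In the next two lemmas we work under the assumptions of Theorem 3.2 i). For $x\in H$ and $0\le s<t\le T$, define
$$\psi_s=\varphi_{t-s}(X_s),\qquad \zeta_s=M_{t-s}X_s,\qquad D_s=(t-s)|\zeta_s|^2,\qquad N_s=\int_0^s\langle\zeta_r,B(X_r)\,dW_r\rangle .$$
These processes are adapted and continuous on $[0,t)$. The local martingale $N$ has quadratic variation $[N]_s\le\sigma^2\int_0^s|\zeta_r|^2dr$.

**Lemma 4.2.** *Almost surely, for all $0\le s\le s'<t$,*
$$\psi_{s'}-\psi_s\le\int_s^{s'}\Big(\frac{\sigma^2}{t-r}-\frac14|\zeta_r|^2\Big)dr+N_{s'}-N_s. \tag{17}$$
*Whenever $D_r\ge8\sigma^2$, the integrand is at most $-\frac18|\zeta_r|^2$.*

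**Proof.** Take a partition $(s_i)$ of $[s,s']$ and put $z_i=J_{t-s_i}X_{s_i}$. This variable is $\mathcal F_{s_i}$-measurable and satisfies $Mz_i=\zeta_{s_i}$. By (16), it belongs to $L^p(\Omega;V)$. Using $z_i$ as a competitor in the definition of $\psi_{s_{i+1}}$, we get
$$\psi_{s_{i+1}}-\psi_{s_i}\le\frac{|X_{s_{i+1}}-z_i|^2}{2(t-s_{i+1})}-\frac{|X_{s_i}-z_i|^2}{2(t-s_i)}.$$
Put $\hat\zeta_r=(X_r-z_i)/(t-r)$ on $(s_i,s_{i+1}]$. By Itô's formula, the right side equals
$$\int_{s_i}^{s_{i+1}}\Big(\frac12|\hat\zeta_r|^2-\langle MX_r,\hat\zeta_r\rangle+\langle F(X_r),\hat\zeta_r\rangle+\frac{\|B(X_r)\|_2^2}{2(t-r)}\Big)dr+\int_{s_i}^{s_{i+1}}\langle\hat\zeta_r,B(X_r)\,dW_r\rangle .$$
Monotonicity gives $\langle MX_r,\hat\zeta_r\rangle\ge\langle\zeta_{s_i},\hat\zeta_r\rangle$.

We sum over $i$ and let the mesh tend to zero. Almost surely, $\hat\zeta\to\zeta$ in $H$ uniformly on $(s,s']$. Hence the stochastic integrals converge in probability, and
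$$\psi_{s'}-\psi_s\le\int_s^{s'}\Big(-\frac12|\zeta_r|^2+\langle F(X_r),\zeta_r\rangle+\frac{\|B(X_r)\|_2^2}{2(t-r)}\Big)dr+N_{s'}-N_s .$$
Since $\langle F,\zeta\rangle\le\frac14|\zeta|^2+T|F|^2/(t-r)$, we obtain (17) for fixed $s,s'$. Continuity gives it for all $s,s'$ simultaneously. The last assertion follows from the definition of $D_r$. ∎

The term $\sigma^2/(t-r)$ in (17) is not integrable up to $t$. The next lemma overcomes this logarithmic divergence by using the regularity of the law.

**Lemma 4.3.** *There is $C_0$, depending only on $LT$, such that $D_0\le8\sigma^2$ implies*
$$\mathbb E|\varphi(X_t)-\psi_0|\le C_0\sigma^2,\qquad \mathbb E\int_0^t|\zeta_s|^2ds\le C_0\sigma^2. \tag{18}$$

**Proof.** We apply Lemma 4.1 with $\kappa=1$. Here $t|\xi|^2=D_0$, so $\Theta\le9\sigma^2$.

Let $l(u)=\varphi(z)+\langle\xi,u-z\rangle$ and $\Phi=\varphi-l$. By convexity, $0\le\Phi\le g$ on $V$. Thus (11) gives $\mathbb E\Phi(X_t)\le C\sigma^2$. Since $\psi_0=\varphi(z)+\frac t2|\xi|^2$, estimate (9) gives
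$$\mathbb E|l(X_t)-\psi_0|\le|\xi|\,\mathbb E|X_t-z|+\frac t2|\xi|^2\le C\sigma^2 .$$
This proves the first inequality.

For the second, first let $s\le t/2$. We have $M_r(z+r\xi)=\xi$ for every $r>0$, and $M_r$ is $1/r$-Lipschitz. Taking $r=t-s$, we get $|\zeta_s|\le2|\xi|+2|X_s-z|/t$. Hence $\mathbb E|\zeta_s|^2\le C\sigma^2/t$ by (9).

Now let $t/2\le s<t$. The Lipschitz bound, an optimal coupling of $\rho_s$ and $\rho_t$, and (10) give
$$\mathbb E|\zeta_s|^2\le2\,\mathbb E|M_{t-s}X_t|^2+\frac{2\,\mathcal W(\rho_s,\rho_t)^2}{(t-s)^2}\le2\,\mathbb E|M_{t-s}X_t|^2+\frac{C\sigma^2}t .$$
Finally, $\varphi\ge l$ implies $\varphi_t\ge l-\frac t2|\xi|^2$. By (5),
$$\mathbb E\int_0^t|M_rX_t|^2dr\le2\,\mathbb E\Phi(X_t)+t|\xi|^2\le C\sigma^2 .$$
Integrating the two bounds for $\mathbb E|\zeta_s|^2$ completes the proof. ∎

**Proof of Theorem 3.2.** Steps I–III prove i). A hitting time is set equal to $t$ if its condition is never met on $[0,t)$. We use the strong Markov property in the following form. If $\tau$ is a stopping time, then on $\{\tau<t\}$, conditionally on $\mathcal F_\tau$, the processes $X,\psi,D$ after $\tau$ are distributed as those associated with the starting point $X_\tau$ and the horizon $t-\tau$.

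**Step I: a maximal inequality when $D_0\le8\sigma^2$.** Fix $a_0>C_0$ such that
$$\frac{C_0}{a_0-C_0}+\frac{C_0}{a_0^2}\le\frac14,$$
and let
$$\tau=\inf\{s<t:\ D_s\le8\sigma^2\text{ and }\psi_s\ge\psi_0+a_0\sigma^2\}.$$
On $\{\tau<t\}$, both conditions hold at time $\tau$ by continuity. Lemma 4.3, applied from time $\tau$, gives on this event
$$\mathbb E[\varphi(X_t)\mid\mathcal F_\tau]\ge\psi_\tau-C_0\sigma^2\ge\psi_0+(a_0-C_0)\sigma^2 .$$
The first inequality of (18), applied from time $0$, then yields $\mathbb P(\tau<t)\le C_0/(a_0-C_0)$. The second inequality of (18) and Doob's inequality yield
$$\mathbb P\Big(\sup_{s<t}|N_s|>a_0\sigma^2\Big)\le C_0/a_0^2 .$$

Suppose that neither event occurs. Given $s<t$, let $s_*$ be the last time in $[0,s]$ at which $D\le8\sigma^2$. Since $\tau=t$, we have $\psi_{s_*}<\psi_0+a_0\sigma^2$. The integrand in (17) is nonpositive on $(s_*,s]$, so $\psi_s\le\psi_{s_*}+2a_0\sigma^2$. We conclude that
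$$\mathbb P\big(\psi_s\ge\psi_0+3a_0\sigma^2\text{ for some }s<t\big)\le\frac14. \tag{19}$$

**Step II: arbitrary starting points.** Let $\theta=\inf\{s<t:D_s\le8\sigma^2\}$. For $s\le\theta$ with $s<t$, Lemma 4.2 gives
$$\psi_s-\psi_0\le N_s-\frac{[N]_s}{8\sigma^2}.$$
The process
$$\exp\Big(\frac1{4\sigma^2}\Big(N_s-\frac{[N]_s}{8\sigma^2}\Big)\Big)$$
is a positive local martingale starting at $1$. So the probability that $\psi$ reaches $\psi_0+8\sigma^2$ by time $\theta$ is at most $e^{-2}<1/4$. On $\{\theta<t\}$ we apply (19) from time $\theta$. With $b=3a_0+8$, we obtain, for all $x\in H$ and $0<t\le T$,
$$\mathbb P\big(\psi_s\ge\psi_0+b\sigma^2\text{ for some }s<t\big)\le\frac12. \tag{20}$$

**Step III: iteration.** Let $\tau_n$ be the first time at which $\psi$ reaches $\psi_0+nb\sigma^2$. By continuity, $\psi_{\tau_n}=\psi_0+nb\sigma^2$ on $\{\tau_n<t\}$. Applying (20) from time $\tau_n$ gives $\mathbb P(\tau_{n+1}<t)\le\frac12\mathbb P(\tau_n<t)$. Therefore
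$$\mathbb P\Big(\sup_{s<t}\psi_s>\psi_0+a\sigma^2\Big)\le2^{-\lfloor a/b\rfloor}\le2e^{-ca},\qquad c=\frac{\log2}b .$$
For every $\delta>0$,
$$\liminf_{s\uparrow t}\psi_s\ge\lim_{s\uparrow t}\varphi_\delta(X_s)=\varphi_\delta(X_t).$$
Letting $\delta\downarrow0$ gives $\varphi(X_t)\le\sup_{s<t}\psi_s$. Since $\psi_0=\varphi_t(x)$, this proves (8).

**Step IV: proof of ii).** We may take $L=0$, so $c$ is absolute and $T$ is arbitrary. For $\eta>0$, invariance and (8) give
$$\pi(\varphi>\inf\varphi+\eta+a\sigma^2)\le\pi(\varphi_t>\inf\varphi+\eta)+2e^{-ca}.$$
As $t\to\infty$, we have $\varphi_t\downarrow\inf\varphi$ pointwise. We let $t\to\infty$ and then $\eta\downarrow0$.

**Step V: proof of iii).** For $R\ge1$, compose $F$ and $B$ with the projection onto the closed ball of radius $R$ in $H$. The new coefficients satisfy $(A_3)$ with the same $L$. They also satisfy the assumption of i) with $\sigma^2=C_1R^2$, where $C_1$ does not depend on $R$. By pathwise uniqueness up to the exit time from the ball, the new solution agrees with $X$ on the event $\{\sup_{s\le T}|X_s|<R\}$.

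Let $k=1+|x|^2$ and $y\ge1$, and choose $R^2=k\sqrt y$. Then (8) gives
$$\mathbb P\big(\varphi(X_t)>\varphi_t(x)+ky\big)\le2e^{-c\sqrt y/C_1}+\mathbb P\Big(\sup_{s\le T}|X_s|^2\ge k\sqrt y\Big).$$
By (2), the right side decays faster than every power of $y$, uniformly in $x$ and $t$. Hence
$$\mathbb E\big[\big((\varphi(X_t)-\varphi_t(x))^+\big)^q\big]\le C_qk^q .$$
By (4), we have $\varphi_t(x)\le C\mathcal E_t(x)$ and $\|X_t\|_V^p\le C(1+|X_t|^2+\varphi(X_t))$. Together with (2), this proves iii). ∎

**Proof of Theorem 3.3.** We use the norm $\|u\|_V=|u'|$. Let $e_n$ be the normalized eigenfunctions, so that $\Delta e_n=-n^2e_n$. Let $(f_k)$ be the standard basis of $\ell^2$, and put
$$n_k=2^{k^4},\qquad B(u)f_k=\frac1k\langle u,e_1\rangle\,e_{n_k},\qquad x=e_1 .$$
The map $B$ is bounded and linear because $\sum k^{-2}<\infty$. The first mode carries no noise, so $\langle X_s,e_1\rangle=e^{-s}$. Moreover $\|X_s\|_V\ge|\eta_k(s)|$, where
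$$\eta_k(s)=n_k\langle X_s,e_{n_k}\rangle=\frac{n_k}k\int_0^se^{-n_k^2(s-r)}e^{-r}\,dW_r^k .$$

Fix $0\le a<b$. Put $s_j=a+j/n_k^2$ for $0\le j\le m_k:=\lfloor(b-a)n_k^2\rfloor$. Conditionally on $\mathcal F_{s_{j-1}}$, the variable $\eta_k(s_j)$ is Gaussian with variance at least $e^{-2b}/(4k^2)$. Whatever its conditional mean,
$$\mathbb P\big(|\eta_k(s_j)|>\sqrt k\mid\mathcal F_{s_{j-1}}\big)\ge e^{-Ck^3},$$
with $C$ depending only on $b$. Therefore
$$\mathbb P\Big(\sup_{s\in[a,b]}\|X_s\|_V\le\sqrt k\Big)\le\exp\big(-m_ke^{-Ck^3}\big)\longrightarrow0\qquad(k\to\infty).$$

Thus, almost surely, $\|X\|_V$ is unbounded on every interval with rational endpoints. Each set $\{s:\|X_s\|_V>n\}$ is then dense, and it is open by lower semicontinuity. By Baire's theorem, the intersection of these sets, which is $\{s:X_s\notin V\}$, is a dense $G_\delta$. ∎

## 5. Appendix

**Proof for Example 2.4.** We use the norm $\|u\|_V=\|\nabla u\|_{L^2}$. Choose $R$ such that $\chi$ vanishes on $[R,\infty)$, and put $\Gamma(u)=\chi(\|u\|_V)(u\cdot\nabla)u$. The Hölder and Sobolev inequalities give
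$$\|(u\cdot\nabla)v\|_{L^{4/3}}\le C\|u\|_V\|v\|_V.$$
For $\|v\|_V\le\|u\|_V$, write
$$\Gamma(u)-\Gamma(v)=\chi(\|u\|_V)\big[(u\cdot\nabla)u-(v\cdot\nabla)v\big]+\big[\chi(\|u\|_V)-\chi(\|v\|_V)\big](v\cdot\nabla)v .$$
The first term vanishes unless both norms are at most $R$. The second vanishes unless $\|v\|_V\le R$. Hence $\Gamma$ is globally Lipschitz from $V$ to $L^{4/3}$, and thus from $V$ to $V^*$.

For $d\le3$ the embedding $V\subset L^4$ is compact. So $\|w\|_{L^4}\le\varepsilon\|w\|_V+C_\varepsilon|w|$ for every $\varepsilon>0$. It follows that, for some $k_0>0$,
$$|\langle\Gamma(u)-\Gamma(v),u-v\rangle|\le\frac\nu2\|u-v\|_V^2+k_0|u-v|^2 .$$

Set $M=-\nu\Delta+\Gamma+k_0I$ and $F=F_0+k_0I$. Then $A=-M+F$, and $F$ is Lipschitz on $H$. The operator $M:V\to V^*$ is Lipschitz and strongly monotone, with $M0=0$. This gives $(A_1)$ and $(A_2)$ with $p=2$, and $(A_4)$ follows from Remark 2.1. ∎
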